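# Efficient data fusion without overlap when the bias mechanism is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient methods for combining a randomized trial with a biased observational dataset usually start from a specified restriction on the bias. We treat the case where its form is unknown. The conditional average treatment effect is assumed only to be some smooth function of the observational outcome means and propensity score. This covers rank-preserving confounding, as well as unspecified combinations of hidden confounding, selection and misclassification. Smoothness aside, it is the weakest covariate-free restriction under which a trial can be extrapolated. We derive the efficiency bound for the transported average treatment effect and attain it, even when the trial excludes part of the population. We also determine how accurate black-box first-stage estimates must be. Three inequalities suffice for efficiency, and if any one is reversed, no estimator is uniformly root-$n$ consistent. One of them is a new obstruction: for a twice differentiable link of three arguments and comparable sample sizes, the critical first-stage rate is $n^{-3/10}$ rather than $n^{-1/4}$.

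## 1 Introduction

Suppose we observe two independent i.i.d. samples of records $(X,Z,Y)$, with covariates $X\in\mathcal X$, a binary treatment $Z$ and a scalar outcome $Y$. A randomized trial supplies $n$ records with law $P$, and an observational study supplies $N\ge n$ records with law $Q$. Let $m_{sz}(x)$ be the mean outcome given $X=x$ and $Z=z$ in the trial ($s=1$) or the observational study ($s=0$). The trial propensity score $e(x)$ is known, and the observational propensity score $q(x)$ is not.

The conditional average treatment effect (CATE) $\tau(x)$ is common to both populations and equals $m_{11}(x)-m_{10}(x)$ wherever the trial enrolls. Our target is
$$\tau_{\rm obs}=\mathbb E_Q[\tau(X)].$$
We assume that the covariate density ratio $\rho=dP_X/dQ_X$ exists. It may vanish, as it does under eligibility criteria.

Li (2024) characterized semiparametric efficiency when the outcome mean function lies in a known class. The investigator must supply that class, for instance by asserting that the confounding bias is linear in a given basis (Kallus et al., 2018) or that odds ratios agree across datasets (Guo et al., 2022). Such detailed knowledge of the bias is rare. We assume instead that
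$$\tau(x)=g(T(x)),\qquad T(x)=\Lambda\eta(x),\qquad \eta=(q,m_{01},m_{00})^\top, \tag{1}$$
where $\Lambda$ is a known $k\times3$ matrix of rank $k$ and the *link* $g$ is unknown. When $\Lambda$ is the identity, (1) says that subgroups that look alike in the observational data have the same treatment effect. The trial then needs to cover only the values of the *index* $T$, whose dimension is at most three.

Our main result determines when $\tau_{\rm obs}$ can be estimated efficiently under (1). Let $g$ have Hölder smoothness $\beta>\max(1,k/2)$, and let $N=n^{\gamma+o(1)}$. Suppose that first-stage estimates of $\eta$ and $\rho$ have errors $n^{-a}$ and $n^{-a'}$. Then the efficiency bound is attained if
$$a\min(\beta,2)>\frac12,\qquad a+\frac{\gamma(\beta-1)}{k+2}>\frac12,\qquad a+a'>\frac12 . \tag{2}$$
If any of these inequalities is strictly reversed, the minimax error is polynomially larger than $n^{-1/2}$. No rate is needed for estimating the link, its gradient, the variance functions or the efficient weights.

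Section 2 treats identification and the efficiency bound. Section 3 constructs the estimator, and Section 4 shows that (2) cannot be improved. Related work is discussed in Section 5.

### 1.1 Examples

**Example 1** (Rank-preserving confounding). Let $T=m_{01}-m_{00}$ and let $g$ be nondecreasing. The observational contrast may have the wrong size and sign, but it orders subgroups correctly. Peysakhovich and Lada (2016) use an assumption of this kind to study heterogeneous effects. Here $k=1$.

**Example 2** (Outcome-mediated selection). Let $Y$ be binary and treatment unconfounded. Suppose a record enters the observational dataset with an unknown positive probability depending on $(Z,Y)$. Then the logits of $m_{1z}$ and $m_{0z}$ differ by a constant, so (1) holds with $T=(m_{01},m_{00})$ and $k=2$.

**Example 3** (Several biases at once). Let the potential outcomes be $\mathbf 1\{V_z\le m_{1z}(X)\}$, and let the treatment chosen be $\mathbf 1\{V\le\pi(X)\}$. The uniform variables $(V,V_0,V_1)$ are independent of $X$, and $(V_z,V)$ has an unknown copula $C_z$ with a smooth positive density. The $2\times2$ table of treatment and outcome at $x$ is determined by
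$$\pi,\qquad C_1(m_{11},\pi),\qquad m_{10}-C_0(m_{10},\pi).$$
This map of $(\pi,m_{11},m_{10})$ is injective and has a nonsingular triangular Jacobian. Now apply selection as in Example 2, and then misclassify $(Z,Y)$ through any invertible transition matrix. Both steps can be smoothly inverted. Hence (1) holds with $T=\eta$, $k=3$ and a smooth link. The analyst need not know which of these biases are present.

## 2 Semiparametric efficiency bounds

### 2.1 Identification

Under (1), $\tau_{\rm obs}$ is identified whenever $\mathbb E_Q[\rho\mid T]>0$ almost surely, since the trial then determines $g(T)$ almost surely under $Q$. There is a converse. Call a collection of pairs $(\tau,\eta)$ *covariate-free* if it is closed under composition with measurable maps $\mathcal X\to\mathcal X$. Such a restriction gives no special role to any covariate value or basis.

**Proposition 1.** *Let $Q(\rho=0)>0$. Suppose a covariate-free collection identifies $\tau_{\rm obs}$, if only among its members with constant $\eta$. Then every member satisfies $\tau=g\circ\eta$ for some function $g$.*

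*Proof.* Suppose $\eta(x)=\eta(x')$ but $\tau(x)\ne\tau(x')$. Compose the pair with the constant map $x$, and also with the map equal to $x$ on $\{\rho>0\}$ and $x'$ elsewhere. The two resulting members have the same constant $\eta$ and the same CATE in the trial, but different values of $\tau_{\rm obs}$. ∎

### 2.2 The efficient influence function

Define the residuals
$$\Delta_1=\frac{Z(Y-m_{11})}{e}-\frac{(1-Z)(Y-m_{10})}{1-e},\qquad 
\Delta_0=\Lambda\Big(Z-q,\ \frac{Z(Y-m_{01})}{q},\ \frac{(1-Z)(Y-m_{00})}{1-q}\Big)^{\top},$$
and the variances $\sigma^2(X)=\mathbb E_P[\Delta_1^2\mid X]$ and $v(X)=\mathbb E_Q[(\nabla g(T)^\top\Delta_0)^2\mid X]$. Throughout, $n/N\to r\in[0,1]$.

**Assumption 1.** For a constant $C$, a compact box $\mathcal T\subset\mathbb R^k$ and some $\beta>\max(1,k/2)$:

- (Boundedness) $|Y|\le C$, $\rho\le C$, $\sigma^2\ge1/C$, and $e,q\in[1/C,1-1/C]$.
- (Index overlap) $T(X)\in\mathcal T$. On $\mathcal T$, its density is at most $C$ under $Q$ and at least $1/C$ under $P$.
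- (Smooth link) On a fixed neighborhood of $\mathcal T$, $g$ lies in the Hölder ball of order $\beta$ and radius $C$.

Set
$$\omega=\frac1{\sigma^2+r\rho v},\qquad \mu_{\rm eff}(T)=\frac{1-r\,\mathbb E_Q[\rho\omega v\mid T]}{\mathbb E_Q[\rho\omega\mid T]},\qquad \xi_{\rm eff}=\omega\{rv+\mu_{\rm eff}(T)\}.$$
The values of $\omega$ and $\xi_{\rm eff}$ matter only where $\rho>0$. All three functions are bounded, and
$$\mathbb E_Q[1-\rho\xi_{\rm eff}\mid T]=0. \tag{3}$$

We consider the model defined by (1), with both covariate distributions unknown. A parametric submodel is *smooth* if its two likelihood ratios are differentiable in supremum norm and its link is differentiable in $C^1$ norm. When $r=0$, submodels hold $Q$ fixed.

**Theorem 1.** *Under Assumption 1, the efficient influence functions of $\tau_{\rm obs}$ for the two samples are*
$$\varphi_1=\xi_{\rm eff}\Delta_1,\qquad \varphi_0=\tau(X)-\tau_{\rm obs}+(1-\rho\xi_{\rm eff})\nabla g(T)^\top\Delta_0 .$$
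*The efficiency bound on the $\sqrt n$ scale is $V_{\rm eff}=\mathbb E_P[\varphi_1^2]+r\,\mathbb E_Q[\varphi_0^2]$. If $k=1$ and $g'$ is bounded below by a positive constant, requiring the link to be monotone does not change the bound.*

*Proof.* See Appendix A.2. ∎

### 2.3 Additional insights

With overlap in $X$, replacing $\xi_{\rm eff}$ by $1/\rho$ gives the nonparametric influence function. Under (1), the weights need only satisfy (3). The consequence is clearest for a very large observational dataset.

**Corollary 1.** *If $r=0$ and $\sigma^2$ is constant, then $V_{\rm eff}=\sigma^2\{1+\chi^2(Q_T\|P_T)\}$, where $Q_T$ and $P_T$ are the two laws of the index.*

*Proof.* Here $\xi_{\rm eff}=1/\mathbb E_Q[\rho\mid T]=dQ_T/dP_T$. ∎

The nonparametric bound has $\chi^2(Q_X\|P_X)$ in this formula, which is infinite without overlap. If the trial is recruited so that $P_T=Q_T$, then $V_{\rm eff}=\sigma^2$. A trial with narrow eligibility is then as precise as one sampled at random from the target population.

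## 3 Constructing one-step estimators

The one-step construction of Li (2024) adjusts an initial root-$n$ estimator and requires a product rate for the mean function and the weights. Neither is available here. Inverse weighting fails without overlap, and $\mu_{\rm eff}$ is only a bounded measurable function of an index that must itself be estimated. We will construct weights whose *mean* balances the link very accurately, although the weights themselves may converge arbitrarily slowly.

The first stage supplies estimates $\hat\eta,\hat\rho,\hat m_{1z},\hat g,\hat\omega$, and an estimate $\hat\xi_0$ of $r\omega v$.

**Assumption 2.** We have $N=n^{\gamma+o(1)}$. For some $a,a'>0$, with probability tending to one:

- (Boundedness) The first-stage estimates and the Hölder norm of $\hat g$ of order $\beta$ are bounded by a constant. Also $\hat\omega$, $\hat q$ and $1-\hat q$ are bounded below by a positive constant.
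- (Rates) $\|\hat\eta-\eta\|_\infty\le\varepsilon:=n^{-a}$ and $\|\hat\rho-\rho\|_{2,Q}\le n^{-a'}$.

Let $t=t(X)$ be the projection of $\Lambda\hat\eta(X)$ onto $\mathcal T$. Define the pseudo-outcomes $D=\hat m_{11}-\hat m_{10}+\hat\Delta_1$ and $U=\Lambda\hat\eta+\hat\Delta_0$, where $\hat\Delta_s$ is $\Delta_s$ with estimates plugged in. Direct calculation gives
$$\mathbb E_P[D\mid X]=\tau(X),\qquad u(X):=\mathbb E_Q[U\mid X]-t=T-t+O(\varepsilon^2),\qquad |T-t|=O(\varepsilon). \tag{4}$$

Split each sample into $K=2L+4$ folds of equal size, up to rounding, with $L$ specified below. Write $\mathbb P_j$ and $\mathbb Q_j$ for the averages over fold $j$. For a weight $\xi(x)$, a function $f$ on $\mathcal T$ and $\iota\in\{0,1\}$, define the *imbalance*
$$\hat{\mathcal B}^j_\iota(\xi,f)=\mathbb Q_j\big[f(t)+\iota(1-\hat\rho\xi)\nabla f(t)^\top(U-t)\big]-\mathbb P_j[\xi f(t)].$$
Our estimator is
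$$\hat\tau_{\rm eff}=\frac1K\sum_{j=1}^K\Big\{\mathbb P_j[\hat\xi D]+\hat{\mathcal B}_1^j(\hat\xi,\hat g)\Big\}. \tag{5}$$
In the $j$th summand, the first stage is fitted on one other fold. The weight $\hat\xi$ is computed from the remaining $2L+2$ folds in two passes.

**A balancing pass.** For $h$ a power of $1/2$, cut each side of $\mathcal T$ into $1/h$ equal parts. Let $\mathcal S_h$ consist of the functions that are polynomials of degree less than $\beta$ on each resulting cell. Gradients are taken within cells.

A pass has input $(\xi,h,\iota)$ and uses $L+1$ fresh folds, labeled $0,\dots,L$. Put $\hat G(\mu,f)=\mathbb P_0[\hat\omega\,\mu(t)f(t)]$ and $\mu_0=0$. For $\ell=1,\dots,L$, find $\mu_\ell\in\mathcal S_h$ such that
$$\hat G(\mu_\ell-\mu_{\ell-1},f)=\hat{\mathcal B}_\iota^\ell\big(\xi+\hat\omega\mu_{\ell-1}(t),f\big)\qquad\text{for all }f\in\mathcal S_h. \tag{6}$$
This is one small linear system per cell. The output is $\xi+\hat\omega\mu_L(t)$, or $\xi$ if $\hat G$ is singular.

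The first pass has input $(\hat\xi_0,h_0,0)$ and output $\hat\xi_1$. The second has input $(\hat\xi_1,h_1,1)$ and output $\hat\xi$. For a small constant $c>0$, we take $h_0\le h_1$ with
$$h_0\asymp n^c\max(\varepsilon,n^{-1/k}),\qquad h_1\asymp\max(h_0,n^cN^{-1/(k+2)}),\qquad L=\lceil2/c\rceil. \tag{7}$$
The first pass balances the estimated index on a fine grid. The second corrects for the error in that index. It needs a coarser grid because gradients amplify the noise in $U$.

**Theorem 2.** *Suppose Assumptions 1 and 2 and the inequalities (2) hold, and let $c$ be sufficiently small.*

*(a) We have $\hat\tau_{\rm eff}-\tau_{\rm obs}=O_p(n^{-1/2})$, uniformly over all distributions and first-stage estimates that obey the bounds in these assumptions.*

*(b) Suppose also that the distribution is fixed, that $\hat g$ is consistent in $C^1(\mathcal T)$, and that $\hat m_{1z},\hat\omega,\hat\xi_0$ are consistent in $L^2(P)$. Then*
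$$\hat\tau_{\rm eff}-\tau_{\rm obs}=\frac1n\sum_{\rm trial}\varphi_1+\frac1N\sum_{\rm obs}\varphi_0+o_p(n^{-1/2}).$$
*In particular, $\hat\tau_{\rm eff}$ is regular and $\sqrt n(\hat\tau_{\rm eff}-\tau_{\rm obs})\to\mathcal N(0,V_{\rm eff})$ in distribution.*

*Proof.* See Appendix A.3. ∎

The extra conditions in (b) are mild. Least squares over the Hölder ball gives an $L^2$-consistent $\hat g$, which is $C^1$-consistent by compactness. For Euclidean covariates, the other estimates can be built from universally consistent regressions. The sample variances of the summands in (5) give a consistent estimate of $V_{\rm eff}$, and hence Wald intervals.

With a more accurate first stage, the ordering in Example 1 suffices by itself.

**Corollary 2.** *Let $k=1$, $r=0$ and $a>1/2$. In the assumptions of Theorem 2(b), let $g$ and $\hat g$ be merely bounded and nondecreasing, with $\hat g$ consistent in $L^2(\mathcal T)$. Use piecewise constants, omit the second pass, and replace $\hat{\mathcal B}_1^j$ by $\hat{\mathcal B}_0^j$ in (5). Then the limit $\mathcal N(0,V_{\rm eff})$ still holds, with $\omega=\sigma^{-2}$ and $V_{\rm eff}=\mathbb E_P[\varphi_1^2]$. Neither (2) nor an estimate of $\rho$ is needed.*

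*Proof.* See Appendix A.4. ∎

## 4 Necessity of the rate conditions

We use the structure-agnostic framework of Balakrishnan et al. (2023). Given fixed functions $\hat\eta$ and $\hat\rho$, let $\mathcal P_n$ contain all pairs $(P,Q)$ that satisfy (1), Assumption 1 and the two rate bounds in Assumption 2. Estimators may use $\hat\eta$, $\hat\rho$ and both samples in any way. Under (2), Theorem 2(a) gives uniform root-$n$ consistency on $\mathcal P_n$, even with $\hat g=\hat\xi_0=\hat m_{1z}=0$ and $\hat\omega=1$.

**Theorem 3.** *Let $Y$ be binary, let $\mathcal T\subset\Lambda((0,1)^3)$, and let $C$ be sufficiently large. There are a Euclidean covariate space and functions $\hat\eta,\hat\rho$ with the following property. If any inequality in (2) is strictly reversed, then for some $c'>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\mathcal P_n}\ \Pr\big(|\hat\tau-\tau_{\rm obs}|\ge n^{c'-1/2}\big)\ge\frac12 .$$
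*For $k=1$, this remains true when the link is required to be increasing. It also holds for increasing Lipschitz links whenever $a<1/2$.*

*Proof.* See Appendix A.5. ∎

Thus the rate conditions of Theorem 2 and Corollary 2 are sharp, apart from cases of equality. Table 1 gives the resulting thresholds for comparable sample sizes.

*Table 1: The critical exponent $a$ when $N\asymp n$ and $\rho$ is estimated accurately enough.*

| Setting | Critical exponent | Equals $1/4$ when |
|---|---|---|
| Example 1 ($k=1$) | $\max\{(5-2\beta)/6,\ 1/(2\beta),\ 1/4\}$ | $\beta\ge2$ |
| Example 2 ($k=2$) | $\max\{(3-\beta)/4,\ 1/4\}$ | $\beta\ge2$ |
| Example 3 ($k=3$) | $\max\{(7-2\beta)/10,\ 1/4\}$ | $\beta\ge9/4$ |

The first inequality in (2) controls the error from linearizing the link, and the third is a familiar product rate. The second has a different source. The estimand depends on the correlation between the gradient of the link and the error in the index. The trial carries the information about the former, and the observational data carry the information about the latter. At resolutions finer than $N^{-1/(k+2)}$, this correlation can shift $\tau_{\rm obs}$ by more than $n^{-1/2}$ without being detected.

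A standard product-rate argument does not reach these thresholds. Even with a known index, the optimal rate for $\nabla g$ is $n^{-(\beta-1)/(2\beta+k)}$ (Stone, 1982). To allow every $a>1/4$, such an argument would need $\beta\ge2+k/2$, in addition to a rate for the weights.

## 5 Discussion

We have shown that a trial can be extrapolated efficiently without knowing how the observational data are biased, provided the bias has the form (1).

The closest work on data fusion is by Li. Theorem 1 follows the tangent space approach of Li (2024), and is related to the bounds of Ai and Chen (2003) for models with unknown functions. Li (2026) calibrates observational outcomes to a trial by regression and establishes efficiency for a projected estimand when the observational sample dominates. We allow a nonparametric link, comparable sample sizes, and first-stage error that affects the limit distribution. The identifying idea also has precedents. Vytlacil and Yildiz (2007) match on observed conditional probabilities in threshold-crossing models, and Deaner and Kwon (2025) use comonotone mean functions to extrapolate in regression discontinuity designs.

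The index is a generated regressor. Hahn and Ridder (2013), Mammen et al. (2016) and Escanciano and Pérez-Izquierdo (2023) give influence functions and sufficient conditions for such problems. Our main contribution is the matching pair of Theorems 2 and 3. To our knowledge, the second inequality in (2) has not appeared before.

The estimator draws on cross-fitting (Chernozhukov et al., 2018; Newey and Robins, 2018) and augmented balancing (Hirshberg and Wager, 2021). The iteration (6) sums a Neumann series with independent factors, much as higher-order influence functions do (Robins et al., 2008). The lower bounds use sign mixtures in the manner of Robins et al. (2009). Those for the first and third inequalities resemble the constructions of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025).

There are limitations. We measure the error in $\hat\eta$ in supremum norm and require the index to have a density bounded above and below. The tuning in (7) uses lower bounds on $a$ and $\beta$, and needs many folds near the boundary of (2). Theorem 3 concerns black-box first stages, so known smoothness of $\eta$ could permit weaker conditions. We have not studied finite-sample performance.

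## Appendix A: Proofs

### A.1 Preliminaries

Condition on a first stage that obeys Assumption 2. Constants in $\lesssim$ depend only on the constants in the assumptions and on $c$. For fixed $\xi$ and $f$, the mean of the imbalance is
$$\mathcal B_\iota(\xi,f)=\mathbb E_Q\big[(1-\rho\xi)f(t)+\iota(1-\hat\rho\xi)\nabla f(t)^\top u\big].$$
It satisfies $\mathcal B_\iota(\xi+\hat\omega\mu(t),f)=\mathcal B_\iota(\xi,f)-A_\iota(\mu,f)$, where
$$A_\iota(\mu,f)=\mathbb E_Q\big[\hat\omega\mu(t)\{\rho f(t)+\iota\hat\rho\nabla f(t)^\top u\}\big].$$

Let $(h,\iota)$ be $(h_0,0)$ or $(h_1,1)$. Put $\delta=n^{-c/3}$ and $\delta_h=\{\log n/(nh^k)\}^{1/2}$. By (7),
$$\varepsilon/h+\delta_h+\{\log n/(Nh^{k+2\iota})\}^{1/2}\lesssim\delta. \tag{8}$$
For a cell $I$, write $|f|_I=\sup_I|f|$. Equivalence of norms on polynomials gives $|\nabla f|_I\lesssim|f|_I/h$ for $f\in\mathcal S_h$.

**Lemma 1.** *With probability tending to one, for every cell $I$ and all $\mu,f\in\mathcal S_h$ supported on $I$,*
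$$Q(t\in I)\lesssim h^k,\qquad A_0(f,f)\gtrsim h^k|f|_I^2,$$
$$|(\hat G-A_\iota)(\mu,f)|\lesssim h^k|\mu|_I\big(\delta_h|f|_I+\iota\varepsilon|\nabla f|_I\big).$$
*Consequently $\hat G$ and $A_\iota$ are stably invertible on each cell, in either argument. That is, if the pairing of $f$ with every $\mu$ supported on $I$ is at most $Mh^k|\mu|_I$, then $|f|_I\lesssim M$.*

*Proof.* If $t\in I$, then $T$ is within $O(\varepsilon)=o(h)$ of $I$, which gives the first bound. If $T$ lies in the concentric box of half the size, then $t\in I$ and $|f(t)-f(T)|\lesssim(\varepsilon/h)|f|_I$. The lower bound on the density of $T$ under $P$ now gives the second bound.

Apply Bernstein's inequality to products of basis polynomials, with a union bound over the $O(n)$ cells. This gives $|(\hat G-A_0)(\mu,f)|\lesssim h^k\delta_h|\mu|_I|f|_I$. The third bound follows because $|u|\lesssim\varepsilon$. By (8), both $\hat G(f,f)$ and $A_\iota(f,f)$ are $\gtrsim h^k|f|_I^2$. Pairing $f$ with itself proves the last claim. ∎

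**Lemma 2.** *Run a pass from a bounded weight $\xi$ that is independent of its folds. There is a unique $\mu^*\in\mathcal S_h$ with $A_\iota(\mu^*,f)=\mathcal B_\iota(\xi,f)$ for all $f\in\mathcal S_h$. It satisfies $\|\mu^*\|_\infty\lesssim1$, and $\|\mu_L-\mu^*\|_\infty\lesssim\delta$ with probability tending to one. For any function $d$ that does not depend on these folds,*
$$A_\iota(\mu_L-\mu^*,d)=O_p\big(n^{-1/2}\|d\|_{(\iota)}\big),$$
*where $\|d\|_{(0)}=\|d(t)\|_{2,Q}$ and $\|d\|_{(1)}=\|d\|_{C^1(\mathcal T)}$.*

*Proof.* Work on the event of Lemma 1, which involves only fold 0. Stable invertibility gives existence, uniqueness and boundedness of $\mu^*$.

Let $\mathcal E_\ell(f)$ be the right side of (6) minus its mean given the earlier folds. Then (6) reads
$$\hat G(\mu_\ell-\mu^*,f)=(\hat G-A_\iota)(\mu_{\ell-1}-\mu^*,f)+\mathcal E_\ell(f). \tag{9}$$
Suppose $\mu_{\ell-1}$ is bounded, and let $f$ be supported on $I$ with $|f|_I\le1$. The observational summands of $\mathcal E_\ell(f)$ have size $O(h^{-\iota})$ and variance $O(h^{k-2\iota})$. The trial summands have size $O(1)$ and variance $O(h^k)$. By Bernstein's inequality and (8), with probability tending to one, $|\mathcal E_\ell(f)|\lesssim\delta h^k$ for all such $f$ and $I$. Hence
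$$\|\mu_\ell-\mu^*\|_\infty\lesssim\delta\|\mu_{\ell-1}-\mu^*\|_\infty+\delta.$$
By induction, all iterates are bounded and $\|\mu_L-\mu^*\|_\infty\lesssim\delta$.

Next define $f_L,\dots,f_0\in\mathcal S_h$ by requiring, for all $\mu\in\mathcal S_h$,
$$\hat G(\mu,f_L)=A_\iota(\mu,d),\qquad \hat G(\mu,f_{\ell-1})=(\hat G-A_\iota)(\mu,f_\ell).$$
These functions do not depend on folds $1,\dots,L$. Applying (9) repeatedly gives
$$A_\iota(\mu_L-\mu^*,d)=\sum_{\ell=1}^L\mathcal E_\ell(f_\ell)-\hat G(\mu^*,f_0). \tag{10}$$
By Lemma 1,
$$|f_{\ell-1}|_I\lesssim\delta_h|f_\ell|_I+\iota\varepsilon|\nabla f_\ell|_I\lesssim\delta|f_\ell|_I. \tag{11}$$

*The case $\iota=0$.* Cauchy–Schwarz gives $|f_L|_I^2\lesssim h^{-k}\mathbb E_Q[d(t)^2\mathbf 1\{t\in I\}]$. So $\sum_Ih^k|f_\ell|_I^2\lesssim\|d\|_{(0)}^2$ for every $\ell$. Each $\mathcal E_\ell(f_\ell)$ therefore has conditional mean zero and conditional variance $\lesssim\|d\|_{(0)}^2/n$.

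*The case $\iota=1$.* Let $\bar d$ equal, on each cell, the value of $d$ at its center. Then
$$\hat G(\mu,f_L-\bar d)=A_1(\mu,d-\bar d)+(A_1-\hat G)(\mu,\bar d),$$
so $\|f_L-\bar d\|_\infty\lesssim(h+\delta_h)\|d\|_{(1)}$. Together with the first inequality in (11), this gives, for every $\ell$,
$$\|f_\ell\|_\infty\lesssim\|d\|_{(1)},\qquad\|\nabla f_\ell\|_\infty\lesssim(1+\delta_h/h)\|d\|_{(1)}.$$
The gradient enters only the observational average. The conditional standard deviation of $\mathcal E_\ell(f_\ell)$ is thus at most a constant times
$$\{n^{-1/2}+N^{-1/2}\delta_h/h\}\|d\|_{(1)}\lesssim n^{-1/2}\|d\|_{(1)},$$
by (8).

In both cases, (11) gives $|\hat G(\mu^*,f_0)|\lesssim\delta^L\|d\|_{(\iota)}\le n^{-2/3}\|d\|_{(\iota)}$. The result follows from (10) and Chebyshev's inequality. ∎

### A.2 Proof of Theorem 1

Take a smooth submodel with parameter $\vartheta$ and scores $s_1,s_0$ in the two samples. Dots denote derivatives at $\vartheta=0$. Differentiating conditional means gives
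$$\dot T=\mathbb E_Q[\Delta_0s_0\mid X],\qquad\dot\tau=\dot g(T)+\nabla g(T)^\top\dot T,$$
and $\dot\tau=\mathbb E_P[\Delta_1s_1\mid X]$ almost surely under $P$. Split $\mathbb E_Q[\dot\tau]$ as $\mathbb E_P[\xi_{\rm eff}\dot\tau]+\mathbb E_Q[(1-\rho\xi_{\rm eff})\dot\tau]$. By (3), $\dot g$ drops out of the second term. Adding the contribution of the covariate distribution, we obtain
$$\dot\tau_{\rm obs}=\mathbb E_P[\varphi_1s_1]+\mathbb E_Q[\varphi_0s_0]. \tag{12}$$

At scale $n^{-1/2}$, the submodel is locally asymptotically normal with information $J=\mathbb E_P[s_1^2]+\mathbb E_Q[s_0^2]/r$, the second term being absent if $r=0$. By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of a regular estimator has variance at least $\dot\tau_{\rm obs}^2/J$. By (12) and Cauchy–Schwarz, this ratio is at most $V_{\rm eff}$.

To approach equality, take a smooth function $\tilde\mu$ and set
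$$dQ_\vartheta=(1+\vartheta r\varphi_0)\,dQ,\qquad g_\vartheta=g+\vartheta\tilde\mu,\qquad dP_\vartheta=\Big\{1+\frac{(g_\vartheta(T_\vartheta)-\tau)\Delta_1}{\sigma^2}\Big\}dP,$$
where $T_\vartheta$ is the index under $Q_\vartheta$. For small $\vartheta$, these are probability laws. Under $P_\vartheta$, the law of $(X,Z)$ is unchanged and the CATE is exactly $g_\vartheta(T_\vartheta)$, so (1) holds. Moreover,
$$\dot\tau=\tilde\mu(T)+r(1-\rho\xi_{\rm eff})v=\sigma^2\xi_{\rm eff}+(\tilde\mu-\mu_{\rm eff})(T)$$
almost surely under $P$. As $\tilde\mu\to\mu_{\rm eff}$ in $L^2$, the score $s_1=\dot\tau\Delta_1/\sigma^2$ tends to $\varphi_1$. Both $\dot\tau_{\rm obs}$ and $J$ then tend to $V_{\rm eff}$. If $g'$ is bounded below by a positive constant, each $g_\vartheta$ is increasing for small $\vartheta$, which proves the last claim. ∎

### A.3 Proof of Theorem 2

Fix a summand $j$ in (5), and put $d=\hat g-g$. By Lemma 2, $\hat\xi_1$ and $\hat\xi$ are bounded with probability tending to one. For the pass indexed by $\iota$, let $\hat\mu^{(\iota)}$ be the final iterate and $\mu^{(\iota)}$ its target $\mu^*$.

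**Step 1: The conditional bias.** Given the other folds, the bias of the summand is $\mathcal B_1(\hat\xi,\hat g)-\mathbb E_Q[(1-\rho\hat\xi)\tau]$. By (4) and Taylor's theorem,
$$\tau=g(t)+\nabla g(t)^\top u+O(\varepsilon^{\min(\beta,2)}).$$
The bias therefore equals
$$\mathcal B_1(\hat\xi,d)+O\big(\varepsilon^{\min(\beta,2)}+\varepsilon\|\hat\rho-\rho\|_{2,Q}\big).$$
The remainder is $o(n^{-1/2})$ by the first and third inequalities in (2).

**Step 2: The second pass.** Let $f_d\in\mathcal S_{h_1}$ solve $A_1(\mu,f_d)=A_1(\mu,d)$ for all $\mu\in\mathcal S_{h_1}$. It depends only on the first stage. Let $p$ be the cellwise Taylor polynomial of $d$, so that $|d-p|\lesssim h_1^\beta$ and $|\nabla(d-p)|\lesssim h_1^{\beta-1}$. Since $A_1(\mu,f_d-p)=A_1(\mu,d-p)$, Lemma 1 gives $\|f_d-p\|_\infty\lesssim h_1^\beta$. Hence
$$\|d-f_d\|_\infty\lesssim h_1^\beta,\qquad\|\nabla(d-f_d)\|_\infty\lesssim h_1^{\beta-1}.$$
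By the definitions, $A_1(\mu^{(1)},d)=A_1(\mu^{(1)},f_d)=\mathcal B_1(\hat\xi_1,f_d)$. Using Lemma 2,
$$\begin{aligned}\mathcal B_1(\hat\xi,d)&=\mathcal B_1(\hat\xi_1,d-f_d)-A_1(\hat\mu^{(1)}-\mu^{(1)},d)\\&=\mathcal B_0(\hat\xi_1,d-f_d)+O_p\big(\varepsilon h_1^{\beta-1}+n^{-1/2}\|d\|_{C^1}\big).\end{aligned}$$

**Step 3: The first pass.** Let $\xi^*=\hat\xi_0+\hat\omega\mu^{(0)}(t)$. The functional $\mathcal B_0(\xi^*,\cdot)$ vanishes on $\mathcal S_{h_0}$. This space contains $f_d$, and it approximates $d$ to within $O(h_0^\beta)$. By Lemma 2,
$$\mathcal B_0(\hat\xi_1,d-f_d)=\mathcal B_0(\xi^*,d-f_d)-A_0(\hat\mu^{(0)}-\mu^{(0)},d-f_d)=O_p\big(h_0^\beta+n^{-1/2}h_1^\beta\big).$$
For small $c$, we have $h_1\to0$. Also $h_0^\beta=o(n^{-1/2})$, because $a\beta>1/2$ and $\beta>k/2$. Finally, the second inequality in (2) gives
$$\varepsilon h_1^{\beta-1}\lesssim h_0^\beta+\varepsilon\,n^{c(\beta-1)}N^{-(\beta-1)/(k+2)}=o(n^{-1/2}).$$
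The conditional bias is thus $O_p(n^{-1/2}\|d\|_{C^1})+o_p(n^{-1/2})$. The terms averaged over fold $j$ are bounded, and every bound above is uniform. This proves (a). Under the conditions of (b), the bias is $o_p(n^{-1/2})$.

**Step 4: Consistency of the weights.** Let $f\in\mathcal S_{h_1}$ be supported on one cell, with $|f|\le1$. Since $\mathcal B_0(\xi^*,f)=0$ and $\|\hat\xi_1-\xi^*\|_\infty\lesssim\delta$, we have $|\mathcal B_1(\hat\xi_1,f)|\lesssim\delta h_1^k$. Lemma 1 gives $\|\mu^{(1)}\|_\infty\lesssim\delta$, so $\|\hat\xi-\xi^*\|_\infty=o_p(1)$.

Given $\alpha>0$, choose a continuous $\tilde\mu$ with $\|(\tilde\mu-\mu_{\rm eff})(T)\|_{2,Q}\le\alpha$. Let $\bar\mu\in\mathcal S_{h_0}$ be its piecewise constant interpolant, so that $\bar\mu(t)\to\tilde\mu(T)$ uniformly. For the bounded function $f=\mu^{(0)}-\bar\mu$, Lemma 1 gives
$$\begin{aligned}\|f(t)\|_{2,Q}^2&\lesssim A_0(f,f)=\mathcal B_0(\hat\xi_0+\hat\omega\bar\mu(t),f)\\&\lesssim\big|\mathbb E_Q[(1-\rho\xi_{\rm eff})f(t)]\big|+\{\alpha+o_p(1)\}\|f(t)\|_{2,Q}.\end{aligned}$$
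By (3), the first term is $\lesssim\mathbb E_Q|f(t)-f(T)|$. The points $t$ and $T$ lie in different cells with probability $O(\varepsilon/h_0)$, and otherwise $|f(t)-f(T)|\lesssim\|f\|_\infty\varepsilon/h_0$. So this term tends to zero. As $\alpha$ is arbitrary, $\|\hat\xi-\xi_{\rm eff}\|_{2,P}=o_p(1)$.

**Step 5: The expansion.** In probability, $\hat\xi\{D-\hat g(t)\}$ now converges to $\varphi_1$ in $L^2(P)$. Likewise,
$$\hat g(t)+(1-\hat\rho\hat\xi)\nabla\hat g(t)^\top(U-t)\to\varphi_0+\tau_{\rm obs}\quad\text{in }L^2(Q).$$
By Chebyshev's inequality given the other folds, we may substitute these limits in the centered averages over fold $j$, with error $o_p(n^{-1/2})$. Averaging over $j$ proves the expansion. Regularity along smooth submodels follows from (12) and Le Cam's third lemma. ∎

### A.4 Proof of Corollary 2

Extend a bounded nondecreasing $f$ by constants outside $\mathcal T$. For a constant $C'$, the bounded density of $T$ gives
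$$\mathbb E_Q|f(t)-f(T)|\le\mathbb E_Q[f(T+C'\varepsilon)-f(T-C'\varepsilon)]\lesssim\varepsilon.$$
Hence the conditional bias is $\mathcal B_0(\hat\xi_1,d)+O(\varepsilon)$, and $\|d\|_{(0)}=o_p(1)$. By Lemma 2, replacing $\hat\xi_1$ by $\xi^*$ costs $o_p(n^{-1/2})$.

The functional $\mathcal B_0(\xi^*,\cdot)$ vanishes on piecewise constants, and $d$ has bounded variation. So $|\mathcal B_0(\xi^*,d)|\lesssim h_0$, which is $o(n^{-1/2})$ for $a>1/2$ and small $c$. Steps 4 and 5 above apply to the trial average. The centered observational average is $O_p(N^{-1/2})=o_p(n^{-1/2})$. ∎

### A.5 Proof of Theorem 3

In each case we construct two priors on $\mathcal P_n$. Their data distributions have total variation distance $o(1)$, and their ranges of $\tau_{\rm obs}$ are separated by a polynomial multiple of $n^{-1/2}$. The theorem follows because a more accurate estimator would distinguish them. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This is subadditive over products and satisfies $H^2\le\int(p-p')^2/(p+p')\le2H^2$.

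**Common setup.** Under $Q$, let $X=(B,R,W)$ be uniform on $\{0,1\}\times[0,1]\times\mathcal T$. Take $e=1/2$ and $\hat\rho=2B$, with $\rho=\hat\rho$ unless stated otherwise. Let $\hat\eta$ be a measurable function of $W$, with values in a compact subset of $(0,1)^3$, such that $\Lambda\hat\eta=W$.

Fix a nonzero column $\nu$ of $\Lambda$. We obtain $\eta$ by adding a perturbation $\upsilon(X)$, with $|\upsilon|\le\varepsilon$, to the corresponding coordinate of $\hat\eta$. Then $T=W+\upsilon\nu$, and the observational law of $(Z,Y)$ given $X$ is affine in $\upsilon$. In the trial, set $m_{10}=1/2$ and $m_{11}=1/2+g(T)$.

Let $\partial$ denote differentiation in the direction $\nu$. Choose a linear $g_0$ with $|g_0|\le1/8$ on $\mathcal T$ and $\partial g_0\ne0$, increasing if $k=1$. Let $\psi\neq0$ be smooth, with integral zero and compact support in the interior of $\mathcal T$. Divide $\mathcal T$ into $\lambda^k$ congruent cells, and write $f_I$ for the copy of a function $f$ rescaled to cell $I$.

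If $\psi$ is small enough, all links $g_0+\lambda^{-\beta}\sum_I\pm\psi_I$ lie in a fixed Hölder ball, are bounded by $1/4$ on $\mathcal T$, and are increasing if $k=1$. This also holds for $\beta=1$. In each construction, $\upsilon$ is smooth in $W$, vanishes near the boundary of $\mathcal T$, and has gradient $o(1)$. For fixed $(B,R)$, the map $W\mapsto T$ is therefore a diffeomorphism of $\mathcal T$ with Jacobian determinant tending to one. So Assumption 1 holds.

Two constructions use a random sign function $\varsigma(R)$. Divide $[0,1]$ into $n(n+N)^2$ equal intervals. On each, let $\varsigma$ be $1$ on one half and $-1$ on the other, in an order chosen by an independent fair coin. With probability at least $1-1/n$, all records fall in different intervals. Given such intervals, the records are independent under the mixture.

**The first inequality.** Suppose $a\min(\beta,2)<1/2$. Take $\lambda=1$ if $\beta\ge2$, and $\lambda=\lceil1/(\varepsilon\log n)\rceil$ otherwise. Let $g=g_0+\lambda^{-\beta}\sum_I\psi_I$. Choose a nonzero smooth $\phi$ with $|\phi|\le1$, supported where $\partial^2\psi>0$. We compare
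$$\upsilon=0\qquad\text{with}\qquad\upsilon=(1-B)\,\varepsilon\,\varsigma(R)\sum_I\phi_I(W).$$
The trial laws agree. When the intervals are distinct, the observational laws also agree, because they are affine in $\upsilon$.

Expand $\mathbb E_Q[g(W+\upsilon\nu)]$ in $\upsilon$. The linear term vanishes since $\int\varsigma=0$. The quadratic term is a positive constant times $\lambda^{2-\beta}\varepsilon^2$, and the remainder is smaller by a factor $O(\lambda\varepsilon)=o(1)$. The separation is thus $\gtrsim\varepsilon^{\min(\beta,2)}/\log n$, as required. Taking $\beta=1$ proves the claim for Lipschitz links.

**The second inequality.** Suppose $a+\gamma(\beta-1)/(k+2)<1/2$. By the previous case, we may assume $a\ge1/(2\beta)$. Together these imply $\gamma\beta/(k+2)<1/2$. For small $c>0$, put
$$\kappa=n^{c-1/2},\qquad\lambda=\lceil(Nn^{3c})^{1/(k+2)}\rceil,\qquad\varepsilon_1=\kappa\lambda^{\beta-1}.$$
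Then $\varepsilon_1=o(\varepsilon)$ and $\lambda\varepsilon_1\to0$. Let $\chi=\partial\psi$, and draw independent uniform signs $\varsigma_I$. The two priors are
$$g=g_0+\lambda^{-\beta}\sum_I\varsigma_I\psi_I,\qquad\upsilon=\pm(1-B)\,\varepsilon_1\sum_I\varsigma_I\chi_I(W).$$
Since $\int\psi=\int\chi=0$, Taylor's theorem gives, for every choice of signs,
$$\tau_{\rm obs}=\mathbb E[g_0(W)]\pm\tfrac12\kappa\,\mathbb E[\chi(W)^2]+O(\kappa\lambda\varepsilon_1).$$

Condition on all covariates, whose law is the same under both priors. The cells are then independent. Let cell $I$ contain $n_I$ trial records and $N_I$ observational records. Write $p_\pm$ for the density of its trial data under the two signs of the link perturbation. Write $p'_\pm$ for the density of its observational data under the two signs of $\upsilon$. Put $\bar p=(p_++p_-)/2$ and $\tilde p=(p_+-p_-)/2$, and likewise for $p'$.

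The two mixture densities in this cell are $\bar p\bar p'\pm\tilde p\tilde p'$. Their squared Hellinger distance is at most
$$2\int\frac{\tilde p^2}{\bar p}\int\frac{\tilde p'^2}{\bar p'}\le2H^2(p_+,p_-)\,H^2(p'_+,p'_-)\lesssim n_I\lambda^{-2\beta}\,N_I\varepsilon_1^2 .$$
Summing over cells and averaging over covariates, the total is at most a constant times
$$nN\lambda^{-k-2\beta}\varepsilon_1^2=n\kappa^2\,N\lambda^{-(k+2)}\le n^{-c}\to0.$$

**The third inequality.** Suppose $a+a'<1/2$. Take $\kappa=n^{c-1/2}$ with $0<c<\min(a,1/2-a-a')$, so that $\kappa/\varepsilon=o(n^{-a'})$. Let $\phi$ be smooth and nonzero, with values in $[0,1]$ and compact support in the interior of $\mathcal T$. The two priors are
$$\rho=2B\Big\{1\pm\frac\kappa\varepsilon\varsigma(R)\Big\},\qquad\upsilon=B\varepsilon\,\varsigma(R)\phi(W),\qquad g=g_0\mp\kappa(\partial g_0)\phi .$$
For large $n$ these lie in $\mathcal P_n$, with $g$ increasing if $k=1$, and
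$$\tau_{\rm obs}=\mathbb E[g_0(W)]\mp\kappa(\partial g_0)\{\mathbb E[\phi(W)]+o(1)\}.$$

The interval containing each record is uniform whatever the signs. Condition on distinct intervals and average over the coins. The observational records and the trial covariates then have the same law under both priors. For a treated trial record, the success probability is
$$\frac12+\mathbb E_\varsigma\Big[\Big(1\pm\frac\kappa\varepsilon\varsigma\Big)\,g\big(W+\varepsilon\varsigma\phi(W)\nu\big)\Big]=\frac12+g_0(W)+O(\kappa\varepsilon),$$
because the two terms of order $\kappa$ cancel. The squared Hellinger distance is therefore $O(n\kappa^2\varepsilon^2)=O(n^{2c-2a})\to0$. ∎

## References

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

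Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Deaner, B. and Kwon, S. (2025). Extrapolation in regression discontinuity design using comonotonicity. arXiv preprint.

Escanciano, J. C. and Pérez-Izquierdo, T. (2023). Automatic locally robust estimation with generated regressors. arXiv preprint.

Guo, W., Wang, S., Ding, P., Wang, Y. and Jordan, M. I. (2022). Multi-source causal inference using control variates under outcome selection bias. *Transactions on Machine Learning Research*.

Hahn, J. and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

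Kallus, N., Puli, A. M. and Shalit, U. (2018). Removing hidden confounding by experimental grounding. *Advances in Neural Information Processing Systems* 31.

Li, H. H. (2024). Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.

Li, H. H. (2026). Transporting treatment effects by calibrating large-scale observational outcomes. arXiv:2605.07285.

Mammen, E., Rothe, C. and Schienle, M. (2016). Semiparametric estimation with generated covariates. *Econometric Theory* 32.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Peysakhovich, A. and Lada, A. (2016). Combining observational and experimental data to find heterogeneous treatment effects. arXiv:1611.02385.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS.

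Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vytlacil, E. and Yildiz, N. (2007). Dummy endogenous variables in weakly separable models. *Econometrica* 75.
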